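\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\bS}{\mathbf{S}}

\title{Isotonic Conformal Selection on Every Union of Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

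\begin{document}
\maketitle

\begin{abstract}
A screening rule can control the false discovery rate (FDR) in each prediction stratum and still return a pooled list that is almost always wrong. The Isotonic Conformal Selection (ICS) procedure of Bensimon et al.\ has a guarantee for one stratum at a time. We strengthen it in three ways. Matched ICS has the same guarantee under exchangeability alone. It is uniformly at least as powerful as ICS when no response equals a threshold, and it approaches the oracle selection in problems where ICS selects nothing. Union ICS controls the FDR in finite samples on every union of the $K$ strata, including the pooled list, again under exchangeability alone. With $N$ calibration points per stratum it lowers the nominal level $q$ by $O(\sqrt{\log(KN)/N})$, whereas any fixed cutoff must run at level $O(q/K)$. The calibration size it needs to match an oracle at a fixed lower level is optimal among all procedures, including the leading constant. Finally, if the null probability is monotone in the prediction, Direct ICS controls the FDR conditional on the raw predictions, with no sample splitting and no reduction of the level.
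\end{abstract}

\noindent\textbf{Keywords:} conformal selection; exchangeability; false discovery rate; isotonic regression; stratified inference.

\section{Introduction}

In drug discovery and other screening tasks, a predictive model decides which candidates are sent to an expensive experiment. The resulting shortlist is used in several ways. One team tests all of it, another tests the highest predictions, and a third receives what is left. An error guarantee is most useful if it covers each of these uses.

Conformal selection \citep{jin2023} controls the false discovery rate (FDR) of the whole list. \citet{bensimon2026} localize this guarantee. Their Isotonic Conformal Selection (ICS) procedure divides the candidates into strata $G_1,\dots,G_K$ according to an isotonically calibrated prediction, and runs the Benjamini--Hochberg (BH) procedure in each stratum. Write $\Rs$ for the selected set, $\FDP(B)$ for the false discovery proportion of a set $B$, and $\F$ for the information that fixes the strata. We consider two objectives:
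\begin{alignat}{2}
&\text{Stratum-Conditional FDR:}&\quad&
\E\bigl[\FDP(\Rs\cap G_v)\mid\F\bigr]\le q\quad\text{for every }v,
\tag{i}\label{eq:stratum}\\
&\text{Union-Conditional FDR:}&\quad&
\E\bigl[\FDP(\Rs\cap G_A)\mid\F\bigr]\le q\quad\text{for every }A\subseteq\{1,\dots,K\},
\tag{ii}\label{eq:union}
\end{alignat}
where $G_A=\bigcup_{v\in A}G_v$. Objective~\eqref{eq:union} contains objective~\eqref{eq:stratum}, pooled FDR control, and FDR control on every range of calibrated predictions.

The main selection theorem of \citet[Theorem~5]{bensimon2026} gives stratum-conditional control for i.i.d.\ data. Their Theorem~6 covers exchangeable data without ties, using deterministic $p$-values. They observe that pooled control does not follow, and they list sample splitting as a limitation. The gap between the two objectives is large. Under exchangeability, the pooled FDR of ICS given the strata can approach one, however many calibration points each stratum holds. Lowering the level repairs this only at the Bonferroni scale $q/K$ (Example~\ref{ex:fixed}).

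We show that objective~\eqref{eq:union} is nevertheless attainable at nearly the nominal level. We give each stratum a \emph{budget} of calibration errors, and draw the budget at random with probabilities essentially inverse to binomial ones. Under this law, the selection that results reveals very little about which strata were unlucky.

\begin{table}[htbp]
\centering
\caption{Finite-sample guarantees of isotonic selection methods.}
\small
\begin{tabular}{@{}lllc@{}}
\toprule
Method & Assumptions & FDR at most $q$ on & Splitting\\
\midrule
ICS, randomized & i.i.d. & each stratum & Yes\\
ICS, deterministic & exchangeable, no ties & each stratum & Yes\\
\midrule
Matched ICS & exchangeable & each stratum & Yes\\
Union ICS & exchangeable & every union of strata & Yes\\
Direct ICS & i.i.d., monotone, one threshold & every prediction-based subset & No\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
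\begin{itemize}
\item \textbf{Matched ICS (mICS).} We remove the BH step from ICS. The new rule attains objective~\eqref{eq:stratum} for all exchangeable data. If no response equals a threshold, it selects each candidate with at least the probability that ICS does (Theorem~\ref{thm:matched}). It approaches the selection of an oracle that knows the response distribution in each stratum (Theorem~\ref{thm:power}), while ICS can have limiting power zero (Example~\ref{ex:power}).

\item \textbf{Union ICS (uICS).} Our main result, Theorem~\ref{thm:union}, attains objective~\eqref{eq:union} for all exchangeable data. The union may be chosen after the selection has been seen, and the cost does not depend on the number of candidates in a stratum. To match the oracle at a fixed level $t<q$, uICS needs $(1+o(1))\log K/\kl(t,q)$ calibration points per stratum, where $\kl$ is the Bernoulli relative entropy. No procedure needs fewer, even for independent data and even if only the pooled FDR is to be controlled (Theorem~\ref{thm:sharp}).

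\item \textbf{Direct ICS (dICS).} We prove an exact identity for the null odds at a randomized isotonic regression cutoff (Proposition~\ref{prop:boundary}). Under monotonicity it gives FDR control on every subset determined by the raw predictions and the calibration data, without splitting (Theorem~\ref{thm:direct}). This includes isotonic strata fitted on the same sample.
\end{itemize}

\section{Background and Related Works}

\subsection{Conformal Selection}

We observe calibration data $\D=\{(X_i,Y_i)\}_{i=1}^n$ and test covariates $X_{n+1},\dots,X_{n+m}$. The base predictor $f$, the thresholds $c_1,\dots,c_m$ and the level $q\in(0,1)$ are fixed. Candidate $j$ is \emph{null} if $Y_{n+j}\le c_j$. For $B\subseteq\{1,\dots,m\}$, let
\[
\FDP(B)=\frac{\sum_{j\in B}\one\{Y_{n+j}\le c_j\}}{|B|\vee1}.
\]
\citet{jin2023} obtain $\E[\FDP(\Rs)]\le q$ by applying BH \citep{bh1995} to conformal $p$-values.

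\subsection{Isotonic Conformal Selection}

Following \citet{bensimon2026}, split $\D$ into $\D_1$ and $\D_2$ independently of the data. Fit a nondecreasing step function $\hat\theta$ on $\D_1$ by least squares, and put $\hat f=\hat\theta\circ f$. Label the level sets of $\hat f$ that contain a candidate by $v=1,\dots,K$. Stratum $v$ contains a set $G_v$ of $m_v\ge1$ candidates and a set $\I_v$ of $n_v\ge0$ indices from $\D_2$.

Let $\F$ be generated by the split, by $\D_1$, and by the values of $\hat f$ at all remaining calibration and test points. This is finer than the conditioning in their Theorems~5 and~6, so a bound given $\F$ implies the bound stated there. Our arguments apply equally to any other finite partition learned from $\D_1$.

When no response in $\D_2$ equals a threshold, the ICS $p$-value of $j\in G_v$ is
\begin{equation}\label{eq:ics}
p_j=\frac{N_j+U_j}{n_v+1},\qquad N_j=\sum_{i\in\I_v}\one\{Y_i\le c_j\}.
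\end{equation}
Here the $U_j$ are independent uniform variables in the randomized version, and $U_j=1$ in the deterministic version. ICS applies BH at level $q$ within each $G_v$.

\subsection{Group-wise and Pooled Error Control}

\citet{efron2008} noted that Bayesian false discovery rates remain controlled when separate analyses are combined. This averaging principle underlies our proofs; the difficulty is to obtain a posterior bound from exchangeability. For fixed hypotheses with independent null $p$-values, \citet{li2025} assemble e-values to address the group-wise and overall FDR together. They do not treat intermediate unions.

Two existing tools can be adapted to objective~\eqref{eq:union} through a union bound over strata. The first is a high-probability bound on the realized FDP \citep{gazin2024,song2026}. Its margin must absorb the fluctuation of the test responses, so it does not vanish when strata hold few candidates. The second is a training-conditional binomial bound \citep{vovk2012,ltt2021}. For i.i.d.\ data this has the same first-order cost as uICS. It uses a fixed cutoff, however, and Example~\ref{ex:fixed} shows that it fails under exchangeability.

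The use of randomization to protect against later selection comes from adaptive data analysis \citep{dwork2015,zrnic2023}. \citet{hegazy2025} randomize the choice among conformal sets, and \citet{papamichalis2026} quantify the coverage lost by choosing among independent conformal thresholds. In uICS the conformal rank is randomized, and the later choice is unrestricted.

\subsection{Error Control at the Selection Boundary}

The support line procedure of \citet{soloff2024} controls the expected maximum local FDR for independent $p$-values under monotonicity. \citet{gao2026} show that its boundary guarantee fails for conformal $p$-values in novelty detection. They restore it by lowering the level to $(q-m/(n+1))_+$, and also study subsampled variants. \citet{muller2025} select a superlevel set of a monotone regression function with a high-probability guarantee. Proposition~\ref{prop:boundary} is an analogue of the support line lemma for labelled binary data. It needs neither $p$-values nor a reduced level.

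\section{Selection with Calibration Budgets}

Our two distribution-free procedures share one construction. Inside a stratum, the $p$-value~\eqref{eq:ics} estimates the probability that candidate $j$ is null. Such probabilities call for averaging, as in \citet{sun2007}, and the BH comparison with $qr/m_v$ is needlessly strict. Averaging the deterministic $p$-values would be an instance of conformal risk control \citep{crc2024}. We use a binary version of this average, which allows the cutoff to be randomized exactly.

Order the candidates of stratum $v$ so that their thresholds satisfy $c_{v,1}\le\dots\le c_{v,m_v}$, breaking ties by index. Draw independent variables $\xi_i\sim\mathrm{Uniform}(0,1]$ and define
\begin{equation}\label{eq:count}
H_v(r)=\sum_{i\in\I_v}\one\{Y_i\le c_{v,\lceil\xi_ir\rceil}\},\qquad r=1,\dots,m_v.
\end{equation}
Each calibration point is thus matched to a random one of the first $r$ candidates, and it counts as an error if it fails that candidate's threshold. The count is nondecreasing in $r$. Given a budget $\kappa_v\in\{0,\dots,n_v+1\}$, we select the first
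\begin{equation}\label{eq:rhat}
\hat r_v=\max\bigl(\{r:H_v(r)<\kappa_v\}\cup\{0\}\bigr)
\end{equation}
candidates. Conditional on $\F$, the budgets are independent of each other, of the $\xi_i$ and of the data.

\begin{algorithm}[htbp]
\caption{Matched ICS and Union ICS}
\KwIn{Data $\D$, predictor $f$, candidates, thresholds, level $q$; for uICS, $\delta\in(0,1)$}
Fit $\hat f$ on $\D_1$ and form the strata $(\I_v,G_v)$, $v=1,\dots,K$\;
\For{$v=1,\dots,K$}{
Sort the candidates of $G_v$ by threshold and compute $H_v$ by~\eqref{eq:count}\;
Draw $\kappa_v$ from~\eqref{eq:round} for mICS, or from~\eqref{eq:inverse} for uICS\;
Let $\Rs_v$ be the first $\hat r_v$ candidates, with $\hat r_v$ given by~\eqref{eq:rhat}\;
}
\Return $\Rs=\bigcup_v\Rs_v$\;
\end{algorithm}

The value of $r$ at which a calibration point first becomes an error is found by binary search. The total cost is therefore $O((n+m)\log(n+m))$.

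\subsection{Matched Isotonic Conformal Selection}

Matched ICS rounds the nominal budget at random:
\begin{equation}\label{eq:round}
\kappa_v=\lfloor q(n_v+1)+U_v\rfloor,\qquad U_v\sim\mathrm{Uniform}[0,1).
\end{equation}

\subsubsection{Theoretical Results for Matched ICS}

Theorem~\ref{thm:matched} gives objective~\eqref{eq:stratum} without independence and without a condition on ties. It also compares mICS with both versions of ICS. The proof is in Appendix~\ref{app:matched}.

\begin{theorem}[Stratum-conditional FDR control and dominance]\label{thm:matched}
Let $\{(X_i,Y_i)\}_{i=1}^{n+m}$ be exchangeable, and let $\Rs$ be the output of mICS.
\begin{enumerate}
\item[(a)] For every stratum $v$, $\E[\FDP(\Rs\cap G_v)\mid\F]\le q$ almost surely.
\item[(b)] Fix the data and the split, and suppose that no response in $\D_2$ equals a threshold. Then $\Rs$ contains the output of deterministic ICS at level $q$. Moreover, each candidate belongs to $\Rs$ with at least the probability that randomized ICS at level $q$ selects it.
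\end{enumerate}
\end{theorem}

Given the data, power is linear in the selection indicators. Part~(b) therefore implies that mICS has at least the power of ICS in every stratum. The gain comes from strata in which the thresholds differ. With a common threshold, mICS and deterministic ICS differ only in the rounding.

\subsection{Union Isotonic Conformal Selection}

With a nearly fixed budget, the fact that a stratum passed can reveal that its null responses went to the test pool. Union ICS spreads the budget over a range to prevent this. Write $\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. Fix $\delta\in(0,1)$ and put
\[
q_0=\frac q{1+\delta},\qquad \ell_v=\lfloor q_0(n_v+1)\rfloor .
\]
Let $k_v$ be the largest integer $k\in\{1,\dots,\ell_v\}$ such that
\begin{equation}\label{eq:k}
(n_v+1)\,\kl\Bigl(\frac k{n_v+1},q_0\Bigr)\ge\log\frac K\delta .
\end{equation}
If there is no such integer, set $k_v=\kappa_v=0$. Otherwise draw the budget from
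\begin{equation}\label{eq:inverse}
\Pbb(\kappa_v=i\mid\F)\ \propto\ \left[\,i\binom{n_v}{i}q_0^{\,i}(1-q_0)^{n_v-i}\right]^{-1},
\qquad i=k_v,\dots,\ell_v .
\end{equation}

\subsubsection{Theoretical Results for Union ICS}

We first establish objective~\eqref{eq:union}. The proof is in Appendix~\ref{app:union}.

\begin{theorem}[Union-conditional FDR control]\label{thm:union}
Let $\{(X_i,Y_i)\}_{i=1}^{n+m}$ be exchangeable, and let $\Rs$ be the output of uICS. Let $A\subseteq\{1,\dots,K\}$ be any set of strata determined by $\F$ and $\Rs$. Then
\[
\E\bigl[\FDP(\Rs\cap G_A)\mid\F\bigr]\le q\qquad\text{almost surely.}
\]
In particular, the same selection set has FDR at most $q$ in each stratum, on each range of calibrated predictions, and on the whole test pool.
\end{theorem}

The same budgets apply to prediction intervals. For $j\in G_v$, let $\widehat C_j$ be the closed interval centered at $\hat f(X_{n+j})$ whose radius is the $\kappa_v$-th largest of $\{|Y_i-\hat f(X_i)|:i\in\I_v\}$. The radius is infinite if $\kappa_v=0$.

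\begin{corollary}[Coverage after inspecting the intervals]\label{cor:coverage}
Under exchangeability, let $B$ be any set of candidates determined by $\F$ and $\widehat C_1,\dots,\widehat C_m$. Then
\[
\E\left[\frac{|\{j\in B:Y_{n+j}\notin\widehat C_j\}|}{|B|\vee1}\,\middle|\,\F\right]\le q .
\]
\end{corollary}

A fixed singleton $B$ gives the prediction-conditional coverage of \citet[Theorem~1]{bensimon2026} for these intervals. The corollary also allows one to keep, for example, only the shortest intervals.

We next turn to power. For i.i.d.\ data, let $F_v$ be the distribution function of a new response given that it falls in stratum $v$. Define
\[
\bar F_v(r)=\frac1r\sum_{j=1}^rF_v(c_{v,j}),\qquad
r_v(t)=\max\bigl(\{r:\bar F_v(r)\le t\}\cup\{0\}\bigr).
\]
The \emph{level-$t$ oracle} selects the first $r_v(t)$ candidates. Among nonrandom subsets of $G_v$ with FDR at most $t$, this one has the most expected true discoveries. Indeed, replacing a subset by the initial segment of the same size can only lower its expected number of nulls.

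Define the \emph{working level} by $q_v=\lfloor q(n_v+1)\rfloor/(n_v+1)$ for mICS, and by $q_v=k_v/(n_v+1)$ for uICS. The next theorem is proved in Appendix~\ref{app:power}.

\begin{theorem}[Comparison with the oracle]\label{thm:power}
The working level of mICS exceeds $q-1/(n_v+1)$, and that of uICS satisfies
\begin{equation}\label{eq:margin}
q_v\ge q-q\delta-\sqrt{\frac{2q\log(K/\delta)}{n_v+1}}-\frac1{n_v+1}.
\end{equation}
If the observations are i.i.d., then for either procedure and every $t\le q_v$,
\[
\Pbb\bigl(\hat r_v\ge r_v(t)\mid\F\bigr)\ge1-\exp\{-2n_v(q_v-t)^2\}.
\]
\end{theorem}

If every $n_v$ is at least $N\ge2$, the choice $\delta=N^{-1/2}$ gives $q-q_v=O(\sqrt{\log(KN)/N})$.

\paragraph{Remark (unequal strata).}
Some isotonic level sets are small, but few candidates fall in them. Suppose the data are i.i.d.\ and $\hat f$ has $K_0$ level sets. Since $\E[(1+\mathrm{Bin}(b,p))^{-1}]\le1/((b+1)p)$, the stratum of a given candidate satisfies $\E[(n_v+1)^{-1}\mid\D_1]\le K_0/|\D_2|$. By Jensen's inequality, the expected value of $q-q_v$ at that candidate is at most
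\[
q\delta+\sqrt{2qK_0\log(K_0/\delta)/|\D_2|}+K_0/|\D_2| .
\]

\medskip
Finally, we show that the relative entropy in~\eqref{eq:k} is the exact price of pooling. In the \emph{balanced design}, $n_v=N$ for all $v$, and the responses are independent with distribution function $F_v$ in stratum $v$. This is the law of i.i.d.\ responses given $\F$. A \emph{procedure} is any randomized map from the calibration responses to sets of candidates. It may depend on the design and the thresholds, and it may share information across strata. The proof is in Appendix~\ref{app:sharp}.

\begin{theorem}[Sharp calibration size]\label{thm:sharp}
Fix $0<t<q$. In the balanced design, let $K\to\infty$ and $N/\log K\to\gamma\in(0,\infty)$, with arbitrary $m_1,\dots,m_K\ge1$.
\begin{enumerate}
\item[(a)] If $\gamma>1/\kl(t,q)$, then uICS with $\delta=1/\log K$ satisfies $\Pbb(\hat r_v\ge r_v(t))\to1$, uniformly over $v$, the thresholds and $F_1,\dots,F_K$.
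\item[(b)] If $\gamma<1/\kl(t,q)$, there is $\eta>0$ such that the following holds for all large $K$. Let every threshold be $1/2$, and let a procedure satisfy $\E[\FDP(\Rs)]\le q$ for all $F_1,\dots,F_K$. Then there are $F_1,\dots,F_K$ for which the level-$t$ oracle selects an entire stratum, but $\Pbb(\Rs=\emptyset)\ge\eta$.
\end{enumerate}
\end{theorem}

To first order, control on all unions under exchangeability thus needs no more data than control of the pooled list under independence. By Theorem~\ref{thm:power}, objective~\eqref{eq:stratum} alone needs only $N\to\infty$.

\section{From Strata to Raw Predictions}

The preceding procedures spend $\D_1$ on a partition, and they do not protect subsets that cut through a stratum. No useful procedure protects all such subsets without further assumptions (Example~\ref{ex:raw}). We now show that monotonicity is enough, and that it makes the split unnecessary.

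In this section the data are i.i.d.\ and all thresholds equal $c$. Put $S_i=f(X_i)$, $\bS=(S_1,\dots,S_{n+m})$ and $\pi(s)=\Pbb(Y\le c\mid f(X)=s)$.

\subsection{Direct Isotonic Conformal Selection}

Sort all $n$ calibration points so that $S_{(1)}\ge\dots\ge S_{(n)}$, breaking ties by index. Let $L_i$ indicate that the response at rank $i$ is at most $c$. Define
\[
M_i=\sum_{l=1}^i(q-L_l)\quad(0\le i\le n),\qquad M^*=\max_{0\le i\le n}M_i .
\]
Draw an independent $U\sim\mathrm{Uniform}(0,1)$ and set
\begin{equation}\label{eq:tau}
\tau=\min\{i\ge0:M_i>M^*-(1-q)U\}.
\end{equation}
Direct ICS returns $\Rs=\{j:S_{n+j}\ge S_{(\tau)}\}$ if $\tau\ge1$, and $\Rs=\emptyset$ if $\tau=0$.

\paragraph{Remark (connection to isotonic regression).}
The isotonic fit of $L_1,\dots,L_n$ is below $q$ exactly up to the first maximizer of $M$, which is the limit of $\tau$ as $U\downarrow0$. At the other extreme, $U=1$ leaves room for one imputed null, as a Venn--Abers predictor does \citep{vovk2014}. Direct ICS randomizes between the two.

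\subsection{Theoretical Results}

Write $\pi_i=\pi(S_{(i)})$ and $\pi_0=0$. The following identity holds for any $\pi$. It is proved in Appendix~\ref{app:boundary}.

\begin{proposition}[Null odds at the isotonic cutoff]\label{prop:boundary}
Almost surely,
\[
\E\left[\frac{\pi_\tau}{1-\pi_\tau}\,\middle|\,\bS\right]
\le\frac{\E[\min\{q,\,M^*-M_n\}\mid\bS]}{1-q}\le\frac q{1-q}.
\]
The first inequality is an equality if $\pi_1,\dots,\pi_n<1$. In all cases, $\E[\pi_\tau\mid\bS]\le q$.
\end{proposition}

To pass from the cutoff to the selected candidates, we need higher predictions to be no more likely to be null.

\begin{assumption}\label{ass:mono}
The function $\pi$ is nonincreasing.
\end{assumption}

\begin{theorem}[FDR control given the raw predictions]\label{thm:direct}
Let Assumption~\ref{ass:mono} hold, and let $\Rs$ be the output of dICS.
\begin{enumerate}
\item[(a)] For every set $B$ of candidates determined by $\D$, $\bS$ and $U$,
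\[
\E[\FDP(\Rs\cap B)\mid\bS]\le q\qquad\text{almost surely.}
\]
\item[(b)] Fix a candidate $j$ and $\varepsilon>0$. Let $h$ be the number of calibration points with $S_i\le S_{n+j}$ and $\pi(S_i)\le q-\varepsilon$. Then $\Pbb(j\notin\Rs\mid\bS)\le\exp(4\varepsilon-2h\varepsilon^2)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:direct}. In part~(a), $B$ may be any union of level sets of a calibrator fitted on all of $\D$. The expectation then averages over that fit.

To interpret part~(b), suppose that $f(X)$ is continuously distributed, and that $\pi$ reaches $q$ and is $\lambda$-Lipschitz in the quantile of $f(X)$. For a candidate with null probability at most $q-2\varepsilon$, the count $h$ is binomial with mean at least $n\varepsilon/\lambda$. The candidate is therefore selected with high probability once $\varepsilon$ is a large multiple of $(\lambda/n)^{1/3}$. This is the usual resolution of isotonic regression, with no logarithmic loss.

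\section{Conclusion}

Stratum-conditional FDR control can be extended to every union of strata, under exchangeability alone and at an optimal calibration size. If only the original guarantee is wanted, the BH step can be replaced by a more powerful rule. Under monotonicity, a randomized isotonic cutoff gives a finer guarantee without splitting.

Several questions remain. Theorem~\ref{thm:sharp} concerns a fixed gap $q-t$, and we do not claim that~\eqref{eq:margin} is optimal when the gap shrinks. Like ICS, the budget procedures use the covariates only through the stratum, and it would be useful to add a ranking within strata at the same cost. Our comparisons are theoretical, and we have not evaluated the procedures on data.

{\small
\begin{thebibliography}{99}
\bibitem[Angelopoulos et~al.(2021)]{ltt2021} Angelopoulos, A.~N., Bates, S., Cand\`es, E.~J., Jordan, M.~I. and Lei, L. (2021) Learn then test: calibrating predictive algorithms to achieve risk control. arXiv:2110.01052.
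\bibitem[Angelopoulos et~al.(2024)]{crc2024} Angelopoulos, A.~N., Bates, S., Fisch, A., Lei, L. and Schuster, T. (2024) Conformal risk control. \emph{International Conference on Learning Representations}.
\bibitem[Benjamini and Hochberg(1995)]{bh1995} Benjamini, Y. and Hochberg, Y. (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Statist. Soc. B}, 57, 289--300.
\bibitem[Bensimon et~al.(2026)]{bensimon2026} Bensimon, D., Liu, Z., Yu, S.~X., Kolaczyk, E.~D. and Yang, A.~Y. (2026) Isotonic conformal inference. arXiv:2607.16675.
\bibitem[Dwork et~al.(2015)]{dwork2015} Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015) Preserving statistical validity in adaptive data analysis. \emph{Symposium on Theory of Computing}.
\bibitem[Efron(2008)]{efron2008} Efron, B. (2008) Simultaneous inference: when should hypothesis testing problems be combined? \emph{Ann. Appl. Statist.}, 2, 197--223.
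\bibitem[Gao et~al.(2026)]{gao2026} Gao, Z., Roquain, E. and Xiang, D. (2026) Reliable conformal novelty detection at the decision boundary. Preprint.
\bibitem[Gazin et~al.(2024)]{gazin2024} Gazin, U., Blanchard, G. and Roquain, E. (2024) Transductive conformal inference with adaptive scores. \emph{Artificial Intelligence and Statistics}.
\bibitem[Hegazy et~al.(2025)]{hegazy2025} Hegazy, M., Aolaritei, L., Jordan, M.~I. and Dieuleveut, A. (2025) Valid selection among conformal sets. Preprint.
\bibitem[Ingster and Suslina(2003)]{ingster2003} Ingster, Y.~I. and Suslina, I.~A. (2003) \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Jin and Cand\`es(2023)]{jin2023} Jin, Y. and Cand\`es, E.~J. (2023) Selection by prediction with conformal $p$-values. \emph{J. Mach. Learn. Res.}, 24(244).
\bibitem[Lei and Wasserman(2014)]{lei2014} Lei, J. and Wasserman, L. (2014) Distribution-free prediction bands for non-parametric regression. \emph{J. R. Statist. Soc. B}, 76, 71--96.
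\bibitem[Li and Zhang(2025)]{li2025} Li, G. and Zhang, X. (2025) A general framework for multiple testing via e-value aggregation and data-dependent weighting. arXiv:2312.02905.
\bibitem[M\"uller et~al.(2025)]{muller2025} M\"uller, M.~M., Reeve, H.~W.~J., Cannings, T.~I. and Samworth, R.~J. (2025) Isotonic subgroup selection. \emph{J. R. Statist. Soc. B}, 87.
\bibitem[Papamichalis et~al.(2026)]{papamichalis2026} Papamichalis, M., Ruane, R. and Papamichalis, T. (2026) Replicable conformal prediction. arXiv:2608.23638.
\bibitem[Soloff et~al.(2024)]{soloff2024} Soloff, J.~A., Xiang, D. and Fithian, W. (2024) The edge of discovery: controlling the local false discovery rate at the margin. \emph{Ann. Statist.}, 52, 580--601.
\bibitem[Song et~al.(2026)]{song2026} Song, Z., Jin, Y. and Cand\`es, E.~J. (2026) Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.
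\bibitem[Sun and Cai(2007)]{sun2007} Sun, W. and Cai, T.~T. (2007) Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Am. Statist. Ass.}, 102, 901--912.
\bibitem[Vovk(2012)]{vovk2012} Vovk, V. (2012) Conditional validity of inductive conformal predictors. \emph{Asian Conference on Machine Learning}.
\bibitem[Vovk and Petej(2014)]{vovk2014} Vovk, V. and Petej, I. (2014) Venn--Abers predictors. \emph{Uncertainty in Artificial Intelligence}.
\bibitem[Zrnic and Jordan(2023)]{zrnic2023} Zrnic, T. and Jordan, M.~I. (2023) Post-selection inference via algorithmic stability. \emph{Ann. Statist.}, 51, 1666--1691.
\end{thebibliography}}

\appendix

\section{Proofs}

In Appendices~\ref{app:lemmas}--\ref{app:power}, all probabilities are conditional on $\F$. Given the split and $\D_1$, the remaining observations are exchangeable and $\hat f$ is fixed. A permutation that moves observations only within strata leaves every value of $\hat f$ unchanged. Hence, given $\F$, the joint law of the responses is invariant under all such permutations. We call this \emph{within-stratum symmetry}. It does not require independence between strata.

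\subsection{Two Lemmas on Budgets}\label{app:lemmas}

Let $\rho_v$ be uniform on $\{1,\dots,n_v+1\}$, with all the $\rho_v$ and $\kappa_v$ mutually independent. Define
\[
J_v=\kappa_v+\one\{\rho_v\le\kappa_v\},\qquad
g_v(i)=\Pbb(\rho_v\le\kappa_v\mid J_v=i),\qquad
\Gamma=\E\Bigl[\max_{v}g_v(J_v)\Bigr].
\]
The number $\Gamma$ depends only on the sizes $n_v$ and the laws of the budgets.

\begin{lemma}[Randomized ranks]\label{lem:rank}
Let $Z_{v,0},\dots,Z_{v,n_v}$, for $v=1,\dots,K$, be real scores independent of the budgets. Suppose their joint law is invariant under permutations within each $v$. Let $T_v$ be the $\kappa_v$-th smallest of $Z_{v,1},\dots,Z_{v,n_v}$, with $T_v=-\infty$ if $\kappa_v=0$ and $T_v=+\infty$ if $\kappa_v=n_v+1$. Then
\[
\Pbb(Z_{v,0}<T_v)\le\frac{\E[\kappa_v]}{n_v+1}.
\]
If $W_1,\dots,W_K\ge0$ are functions of $(T_1,\dots,T_K)$ with $\sum_vW_v\le1$, then
\[
\E\Bigl[\sum_vW_v\one\{Z_{v,0}<T_v\}\Bigr]\le\Gamma .
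\]
\end{lemma}

\begin{proof}
Let $O_v(1)\le\dots\le O_v(n_v+1)$ be the order statistics of all $n_v+1$ scores of stratum $v$. Set $O_v(0)=-\infty$ and $O_v(n_v+2)=+\infty$, and let $\mathbf O$ collect these over $v$. Take $\rho_v$ to be the rank of $Z_{v,0}$, with ties broken by independent uniform variables.

Within-stratum permutations fix $\mathbf O$ and act transitively on the possible values of $(\rho_1,\dots,\rho_K)$. Given $\mathbf O$, the ranks are therefore independent and uniform, and they are independent of the budgets.

Deleting the entry of rank $\rho_v$ shifts the $\kappa_v$-th order statistic up by one position exactly when $\rho_v\le\kappa_v$. Thus $T_v=O_v(J_v)$, also in the two extreme cases. If $\rho_v>\kappa_v$, then $Z_{v,0}=O_v(\rho_v)\ge O_v(\kappa_v)=T_v$. Hence
\[
\{Z_{v,0}<T_v\}\subseteq\{\rho_v\le\kappa_v\},
\]
which proves the first claim.

The weights are functions of $(\mathbf O,J_1,\dots,J_K)$. By the independence just shown, the event $\{\rho_v\le\kappa_v\}$ has probability $g_v(J_v)$ given these variables. The expectation in the second claim is therefore at most $\E[\sum_vW_vg_v(J_v)]\le\Gamma$.
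\end{proof}

\begin{lemma}[Reduction to one candidate per stratum]\label{lem:reduce}
For any laws of the budgets, the rule~\eqref{eq:rhat} satisfies
\[
\E[\FDP(\Rs\cap G_v)]\le\frac{\E[\kappa_v]}{n_v+1},
\qquad
\E[\FDP(\Rs\cap G_A)]\le\Gamma
\]
for every $v$ and every $A$ determined by $\Rs$.
\end{lemma}

\begin{proof}
Define
\[
z_v(y,\xi)=\min\bigl(\{r\in\{1,\dots,m_v\}:y\le c_{v,\lceil\xi r\rceil}\}\cup\{m_v+1\}\bigr).
\]
Since $c_{v,\lceil\xi r\rceil}$ is nondecreasing in $r$, for $1\le r\le m_v$ we have
\begin{equation}\label{eq:score}
z_v(y,\xi)\le r\iff y\le c_{v,\lceil\xi r\rceil}.
\end{equation}
Let $Z_{v,1},\dots,Z_{v,n_v}$ be the values $z_v(Y_i,\xi_i)$ for $i\in\I_v$. Write $Y_{v,j}$ for the response of the $j$-th candidate in stratum $v$. Put $Z_{v,0}=z_v(Y_{v,1},\xi'_v)$, where the $\xi'_v$ are new independent uniform variables on $(0,1]$. By within-stratum symmetry, these scores satisfy the hypothesis of Lemma~\ref{lem:rank}.

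By~\eqref{eq:score}, $H_v(r)$ counts the calibration scores that are at most $r$. So $H_v(r)<\kappa_v$ if and only if $r<T_v$. It follows that $\hat r_v$ is a function of $T_v$, and that $\hat r_v<T_v$ whenever $\hat r_v\ge1$. The weights
\[
W_v=\frac{\hat r_v\one\{v\in A\}}{1\vee\sum_{u\in A}\hat r_u}
\]
are thus functions of $(T_1,\dots,T_K)$ with sum at most one. Reading terms with $\hat r_v=0$ as zero,
\[
\E[\FDP(\Rs\cap G_A)]
=\sum_v\sum_{j=1}^{m_v}\E\left[\frac{W_v}{\hat r_v}\one\{j\le\hat r_v\}\one\{Y_{v,j}\le c_{v,j}\}\right].
\]
Swapping $Y_{v,j}$ with $Y_{v,1}$ preserves the joint law and changes no calibration response. We may therefore replace $Y_{v,j}$ by $Y_{v,1}$ in each term. Since $\lceil\xi'_vr\rceil$ is uniform on $\{1,\dots,r\}$, the sum becomes
\[
\sum_v\E\bigl[W_v\one\{Y_{v,1}\le c_{v,\lceil\xi'_v\hat r_v\rceil}\}\bigr]
=\sum_v\E\bigl[W_v\one\{Z_{v,0}\le\hat r_v\}\bigr]
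\le\E\Bigl[\sum_vW_v\one\{Z_{v,0}<T_v\}\Bigr].
\]
Lemma~\ref{lem:rank} now gives both claims, with $A=\{v\}$ for the first.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matched}}\label{app:matched}

\begin{proof}
Put $Q=q(n_v+1)$. The budget~\eqref{eq:round} has mean $Q$, so part~(a) follows from Lemma~\ref{lem:reduce}.

For part~(b), fix the data, and let candidate $j\in G_v$ have position $r$ in the order of thresholds. Since $c_{v,\lceil\xi_ir\rceil}\le c_j$, we have $H_v(r)\le N_j$. Thus mICS selects $j$ whenever $\kappa_v\ge N_j+1$. This event has probability $\min\{1,(Q-N_j)_+\}$.

BH can select $j$ only if $p_j\le q$. For deterministic ICS this means $N_j+1\le Q$, which forces $\kappa_v\ge N_j+1$. For randomized ICS it means $U_j\le Q-N_j$, which also has probability $\min\{1,(Q-N_j)_+\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:union} and Corollary~\ref{cor:coverage}}\label{app:union}

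\begin{proof}[Proof of Theorem~\ref{thm:union}]
By Lemma~\ref{lem:reduce}, it suffices to show that $\Gamma\le q$. A stratum with $k_v=0$ has $g_v(J_v)=0$. Fix any other stratum, drop the subscript $v$, and write $N=n_v$. Then $1\le k\le\ell\le N$. Let $\beta(i)=\binom Niq_0^{\,i}(1-q_0)^{N-i}$, so that
\begin{equation}\label{eq:ratio}
\frac{\beta(i)}{\beta(i-1)}=\frac{(N+1-i)\,q_0}{i\,(1-q_0)},\qquad 1\le i\le N.
\end{equation}
Write $\Pbb(\kappa=i)=C(N+1)/(i\beta(i))$ for $k\le i\le\ell$, where $C$ is a normalizing constant. Since $\rho$ is uniform and independent of $\kappa$,
\begin{align*}
\Pbb(J=i,\ \rho\le\kappa)&=\Pbb(\kappa=i-1)\frac{i-1}{N+1}=\frac C{\beta(i-1)},&&k+1\le i\le\ell+1,\\
\Pbb(J=i,\ \rho>\kappa)&=\Pbb(\kappa=i)\frac{N+1-i}{N+1}=\frac{1-q_0}{q_0}\cdot\frac C{\beta(i-1)},&&k\le i\le\ell .
\end{align*}
The second line uses~\eqref{eq:ratio}. Both probabilities vanish outside the stated ranges. Therefore
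\begin{equation}\label{eq:g}
g(k)=0,\qquad g(i)=q_0\quad(k<i\le\ell),\qquad g(\ell+1)=1.
\end{equation}
The same two formulas give
\begin{equation}\label{eq:top}
(1-q_0)\Pbb(J=\ell+1)=q_0\frac{\beta(k-1)}{\beta(\ell)}\Pbb(J=k)\le q_0\frac{\beta(k-1)}{\beta(\ell)} .
\end{equation}

To bound this ratio, let $\psi(x)=\log\frac{q_0(1-x)}{x(1-q_0)}$. This function equals $-\frac{d}{dx}\kl(x,q_0)$, and it is decreasing and nonnegative on $(0,q_0]$. The intervals $[\frac i{N+1},\frac{i+1}{N+1}]$ with $k\le i\le\ell$ have left endpoints at most $q_0$ and cover $[\frac k{N+1},q_0]$. By~\eqref{eq:ratio} and~\eqref{eq:k},
\begin{align*}
\log\frac{\beta(\ell)}{\beta(k-1)}
=\sum_{i=k}^{\ell}\psi\Bigl(\frac i{N+1}\Bigr)
&\ge(N+1)\int_{k/(N+1)}^{q_0}\psi(x)\,dx\\
&=(N+1)\,\kl\Bigl(\frac k{N+1},q_0\Bigr)\ge\log\frac K\delta .
\end{align*}
The right side of~\eqref{eq:top} is thus at most $q_0\delta/K$. By~\eqref{eq:g},
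\[
\Gamma\le q_0+\sum_{v:k_v\ge1}(1-q_0)\Pbb(J_v=\ell_v+1)\le q_0(1+\delta)=q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Apply Lemma~\ref{lem:rank} to the scores $-|Y-\hat f(X)|$, taking $Z_{v,0}$ from the first candidate of stratum $v$. The radius in that stratum is $-T_v$, and a candidate is not covered exactly when its score is below $T_v$. The set $B$ is a function of $(T_1,\dots,T_K)$, and so are the weights $W_v=|B\cap G_v|/(|B|\vee1)$. Swapping each candidate with the first one of its stratum shows that the expectation in the corollary equals $\E[\sum_vW_v\one\{Z_{v,0}<T_v\}]$. This is at most $\Gamma\le q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

\begin{proof}
The bound on the working level of mICS is immediate. For uICS, note that for $0<x\le q_0$,
\[
\kl(x,q_0)=\int_x^{q_0}\frac{y-x}{y(1-y)}\,dy\ge\frac{(q_0-x)^2}{2q_0}.
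\]
Put $x_0=q_0-\sqrt{2q_0\log(K/\delta)/(n_v+1)}$. If $\lfloor x_0(n_v+1)\rfloor\ge1$, this integer is at most $\ell_v$ and satisfies~\eqref{eq:k}. Hence $k_v\ge\lfloor x_0(n_v+1)\rfloor$ in all cases. Since $q-q\delta\le q_0\le q$, this proves~\eqref{eq:margin}.

Now let the data be i.i.d. There is nothing to prove if $r_v(t)=0$ or $n_v=0$. Otherwise, $H_v(r_v(t))$ is binomial with $n_v$ trials and success probability $\bar F_v(r_v(t))\le t$. If $\hat r_v<r_v(t)$, then $H_v(r_v(t))\ge\kappa_v\ge n_vq_v$. By Hoeffding's inequality, this has probability at most $\exp\{-2n_v(q_v-t)^2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
(a) Choose $t'\in(t,q)$ with $\gamma\,\kl(t',q)>1$. With $\delta=1/\log K$, we have $q_0\to q$ and $\log(K/\delta)=(1+o(1))\log K$. For large $K$, the integer $\lceil t'(N+1)\rceil$ is then at most $\ell_v$ and satisfies~\eqref{eq:k}. So $q_v\ge t'$, and Theorem~\ref{thm:power} gives
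\[
\Pbb(\hat r_v<r_v(t))\le\exp\{-2N(t'-t)^2\}\to0 .
\]

(b) We use the truncated second moment method; see \citet{ingster2003}. Choose $u\in(q,1)$ and $a<1$ with $\gamma\,\kl(t,u)<a$. Let the responses in stratum $v$ take values in $\{0,v\}$, so that a response is null when it equals $0$. Under $P_0$, the null probability is $u$ in every stratum. Under $P_v$, it is $t$ in stratum $v$ and $u$ elsewhere, so that $r_v(t)=m_v$.

Let $\phi\in[0,1]$ be the probability that $\Rs\ne\emptyset$ given the calibration responses. Under $P_0$, each candidate is null with probability $u$, independently of $\Rs$. The pooled FDR is then $u\,\E_0[\phi]$, and validity gives $\E_0[\phi]\le q/u$.

Let $\Lambda_v$ be the likelihood ratio of $P_v$ to $P_0$ on the calibration responses, and put
\[
\bar\Lambda=\frac1K\sum_{v=1}^K\Lambda_v\one\{\Lambda_v\le K^a\}.
\]
Under $P_0$ the $\Lambda_v$ are independent with mean one. Hence $\E_0[\bar\Lambda]\le1$ and $\mathrm{Var}_0(\bar\Lambda)\le K^{a-1}$. It follows that
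\[
\frac1K\sum_{v=1}^K\E_v[\phi]
\le\E_0[\phi\bar\Lambda]+P_1(\Lambda_1>K^a)
\le\frac qu+K^{(a-1)/2}+P_1(\Lambda_1>K^a).
\]
Under $P_1$, $\log\Lambda_1$ is a sum of $N$ bounded i.i.d.\ terms. Its mean is $(\gamma\,\kl(t,u)+o(1))\log K$ and its variance is $O(\log K)$. By Chebyshev's inequality, $P_1(\Lambda_1>K^a)\to0$. Some $v$ therefore has $P_v(\Rs\ne\emptyset)\le q/u+o(1)$, where the error does not depend on the procedure. Take $\eta=(1-q/u)/2$.
\end{proof}

These instances arise from isotonic strata. Let $f(X)$ be uniform on $\{1,\dots,K\}$, and condition on $\D_1$ consisting of the pairs $(f(X),Y)=(v,v)$ for $v=1,\dots,K$. This event has positive probability under each of $P_0,\dots,P_K$, and it gives $K$ distinct fitted values. So the lower bound also applies to procedures that use $\D_1$, when FDR and power are evaluated given $\F$.

\subsection{Proof of Proposition~\ref{prop:boundary}}\label{app:boundary}

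\begin{proof}
The telescoping step below is modelled on the support line argument of \citet{soloff2024}. Condition on $\bS$, so that the $L_i$ are independent $\mathrm{Bernoulli}(\pi_i)$ variables. For $1\le i\le n$, define
\[
D_i^-=\max_{l<i}M_l-M_{i-1},\qquad
D_i^+=\max_{l\ge i}M_l-M_i,\qquad
w_i=\bigl(\min\{q-D_i^-,\ 1-q-D_i^+\}\bigr)_+ .
\]
These quantities are nonnegative, and none of them depends on $L_i$.

We first compute the law of $\tau$. Put $\zeta=(1-q)U$. For $i\ge1$, we have $\tau=i$ if and only if
\[
\max_{l<i}M_l\le M^*-\zeta<M_i .
\]
This requires $L_i=0$ and $D_i^-<q$. When these two conditions hold, $M^*=M_i+D_i^+$ and $\max_{l<i}M_l=M_i-q+D_i^-$. Thus
\[
\{\tau=i\}=\{L_i=0\}\cap\{D_i^+<\zeta\le D_i^++q-D_i^-\}.
\]
Since $\zeta$ is uniform on $(0,1-q)$, we obtain $\Pbb(\tau=i)=(1-\pi_i)\E[w_i]/(1-q)$. In particular, $\pi_\tau<1$ almost surely, and
\begin{equation}\label{eq:odds}
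(1-q)\,\E\Bigl[\frac{\pi_\tau}{1-\pi_\tau}\Bigr]
=\sum_{i:\pi_i<1}\pi_i\E[w_i]
\le\sum_{i=1}^n\pi_i\E[w_i]
=\E\Bigl[\sum_{i=1}^nL_iw_i\Bigr].
\end{equation}
Equality holds if every $\pi_i<1$.

We now evaluate the last sum along each path. Let $\bar M_i=\max_{l\ge i}M_l$. We claim that
\begin{equation}\label{eq:telescope}
L_iw_i=\max\{\bar M_{i-1},M^*-q\}-\max\{\bar M_i,M^*-q\}.
\end{equation}
Note that $1-q-D_i^+=M_{i-1}-\bar M_i$ whenever $L_i=1$. There are two cases.

If $M_{i-1}\le\bar M_i$, then $\bar M_{i-1}=\bar M_i$, and the right side of~\eqref{eq:telescope} is zero. The left side is zero too, because either $L_i=0$ or $1-q-D_i^+\le0$.

If $M_{i-1}>\bar M_i$, then $L_i=1$, $\bar M_{i-1}=M_{i-1}$ and $\max_{l<i}M_l=M^*$. Hence $q-D_i^-=M_{i-1}-(M^*-q)$, and
\[
w_i=\bigl(\bar M_{i-1}-\max\{\bar M_i,M^*-q\}\bigr)_+ .
\]
This equals the right side of~\eqref{eq:telescope}.

Summing~\eqref{eq:telescope} gives
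\[
\sum_{i=1}^nL_iw_i=M^*-\max\{M_n,M^*-q\}=\min\{q,M^*-M_n\}.
\]
Together with~\eqref{eq:odds}, this proves the bound on the odds. The map $x\mapsto x/(1+x)$ is increasing and concave, so Jensen's inequality yields $\E[\pi_\tau]\le q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:direct}}\label{app:direct}

\begin{proof}
(a) Given $(\D,\bS,U)$, the set $\Rs\cap B$ is fixed, and candidate $j$ is null with probability $\pi(S_{n+j})$. By Assumption~\ref{ass:mono}, this is at most $\pi_\tau$ for every $j\in\Rs$. Hence $\E[\FDP(\Rs\cap B)\mid\D,\bS,U]\le\pi_\tau$, and Proposition~\ref{prop:boundary} completes the proof.

(b) Condition on $\bS$ and assume $h\ge1$, since the bound is trivial otherwise. Let $a$ be the number of calibration points with $S_i>S_{n+j}$, and put $b=a+h$. By monotonicity, $\pi_i\le q-\varepsilon$ for $1\le i\le b$. If $j\notin\Rs$, then $\tau\le a$, and~\eqref{eq:tau} gives $M_b-M_\tau<1$. So $M_b-M_{b-l}<1$ for some $l\in\{h,\dots,b\}$.

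For $i\le b$, the increment $q-L_i$ has mean at least $\varepsilon$ and lies in an interval of length one. Hoeffding's lemma gives $\E[e^{-4\varepsilon(q-L_i)}]\le e^{-2\varepsilon^2}$. Therefore
\[
\exp\{-4\varepsilon(M_b-M_{b-l})+2l\varepsilon^2\},\qquad l=0,\dots,b,
\]
is a nonnegative supermartingale that starts at one. If $j\notin\Rs$, it exceeds $\exp(2h\varepsilon^2-4\varepsilon)$ at some $l$. Ville's inequality gives the result.
\end{proof}

\section{Examples on the Scope of the Guarantees}

The first example shows how much the BH step can lose. The second shows why the budgets of uICS are random. The third shows that Assumption~\ref{ass:mono} cannot simply be dropped.

\begin{example}[ICS can be powerless where mICS is not]\label{ex:power}
Take a constant predictor, so that there is one stratum. Let the responses be i.i.d.\ uniform on $(0,1)$, and let $c_j=j/m$. Fix $m$ and let $n_v\to\infty$. The $r$-th smallest ICS $p$-value converges to $r/m>qr/m$. With probability tending to one, ICS therefore selects nothing.

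Here $\bar F_v(r)=(r+1)/(2m)$. By Theorem~\ref{thm:power}, with probability tending to one mICS selects every candidate $r$ with $r+1<2qm$. For $q=0.2$ and $m=100$, these are the first $38$ candidates, of which more than $30$ are non-null on average.
\end{example}

\begin{example}[Fixed cutoffs need a Bonferroni level]\label{ex:fixed}
Fix $1\le k\le N$. A library has $K$ classes, and $f=v$ on class $v$. Each class has $N+2$ members. In class $v$, exactly $k$ members have response $0$ and the rest have response $v$. Put the library in uniformly random order, which gives exchangeable data. Take $|\D_1|=K$, $|\D_2|=KN$ and $m=K$, with all thresholds equal to $1/2$.

Consider the event that $\D_1$ holds one non-null member of each class and the test pool holds one member of each class. This event belongs to $\F$ and has positive probability. On it, the isotonic strata are the classes, with $n_v=N$ and $m_v=1$. Given $\F$, the candidates are independently null with probability $k/(N+1)$.

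A null candidate sees $k-1$ nulls among its calibration points, and a non-null candidate sees $k$. The rule that selects when this count is below $k$ thus selects exactly the null candidates. Hence
\[
\E[\FDP(\Rs)\mid\F]=1-\Bigl(1-\frac k{N+1}\Bigr)^K .
\]
When $k=q(N+1)$ is an integer, both versions of ICS are this rule. Their pooled FDR given $\F$ is then $1-(1-q)^K$, however large $N$ is.

The library can be built for any fixed cutoff $k$. Such a cutoff can therefore satisfy objective~\eqref{eq:union} for all exchangeable data only if
\[
\frac k{N+1}\le1-(1-q)^{1/K}\le\frac1K\log\frac1{1-q}.
\]
In contrast, uICS is valid at the working level~\eqref{eq:margin}. The ties in this example play no role and can be removed by a small perturbation.
\end{example}

\begin{example}[Control given raw predictions needs an assumption]\label{ex:raw}
We use the perturbation argument familiar from conditional coverage \citep{lei2014}. Let $f(X)$ be uniform on $[0,1]$. Suppose a procedure satisfies the conclusion of Theorem~\ref{thm:direct}(a) with $B=\{j\}$, for every conditional law of $Y$.

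Fix one such law, and divide $[0,1]$ into $b$ equal intervals. For one interval $I$, change $Y$ to $c$ whenever $f(X)\in I$. Under the changed law, validity gives $\Pbb(j\in\Rs\mid S_{n+j}\in I)\le q$. The input of the procedure is the same under both laws unless a calibration prediction falls in $I$, which has probability at most $n/b$. Under the original law, therefore, $\Pbb(j\in\Rs\mid S_{n+j}\in I)\le q+n/b$. Averaging over $I$ and letting $b\to\infty$ gives $\Pbb(j\in\Rs)\le q$, even when no candidate is ever null.
\end{example}

\end{document}
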